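# Byzantine-resilient Hierarchical Social Learning at the Optimal Error Exponent with Logarithmically Many Server Fusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical multi-agent system, sub-networks exchange information only through a parameter server, and every fusion at the server is expensive. We study how many fusions social learning needs when links drop packets and up to $F$ agents are Byzantine.

On the algorithmic side, we tolerate both kinds of failure together, on arbitrary directed sub-networks. We only require that each pair of hypotheses be distinguishable by $2F+1$ agents, which is necessary. Without knowing the time horizon, our algorithm attains the optimal error exponent $C^*$ with $O(\log t)$ expected fusions in $t$ iterations. The earlier hierarchical algorithms use $\Theta(t)$ fusions.

On the converse side, we determine the leading constant. If a fusion may contact sufficiently many agents, the best exponent attainable with $(c+o(1))\log t$ expected fusions is exactly $\min\{C^*,e^{-1/c}D^*\}$, where $D^*>C^*$ is a trimmed Kullback–Leibler divergence. For narrower fusions, the cost is governed by the growth rate of an explicit family of maps. That characterization is exact for two hypotheses, for identical agents, and for attack-free executions. For $m$ hypotheses in general, it is tight within a factor $m-1$.

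## I. Introduction

Large multi-agent systems are often divided into $M$ sub-networks that are joined only by a parameter server (PS). Local messages are cheap but may be lost, messages to and from the PS are expensive, and some agents may be controlled by an adversary. In social learning [2], the agents must identify the true hypothesis among $m$ candidates from streams of private signals. We ask how often the PS has to communicate for them to do so as fast as is statistically possible.

Mclaughlin, Ding, Erdogmus, and Su [1] formulated this hierarchical problem and treated the two kinds of failure separately. Their Theorem 2 covers packet drops in strongly connected sub-networks. Their Theorem 3, which builds on Su and Vaidya [3], covers $F$ Byzantine agents. It assumes that $F+1$ sub-networks could each learn alone. It concludes that, at every normal agent, the pairwise statistics favoring the truth have limit superior $+\infty$, and it gives no error rate. Both algorithms fuse every $\Gamma$ iterations.

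For networks without a server, Mitra, Richards, and Sundaram [4] gave a Byzantine-resilient rule under which beliefs in false hypotheses decay exponentially. Such belief decay rates can be inflated by rescaling [5], so we measure the error probability instead. With two hypotheses and unrestricted communication, its optimal exponent is known. Ren, Yan, and Mo [6] treated identical sensors. Mallick and Chebolu [7] treated heterogeneous agents on undirected graphs with signatures, for a fixed target and a given sample size. On well-connected graphs, the answer is the Chernoff information left after $2F$ agents are removed. Our $C^*$ is the $m$-ary version of this quantity, and we do not claim its form as new.

Sparse communication has been studied in fault-free networks. The rules in [8], [9] allow geometrically growing gaps between messages, at the price of a smaller guaranteed learning rate. The agents in [10] almost surely stop transmitting, but they decide for themselves when to transmit. Here the PS must spend a query to find out whether anything has changed. To our knowledge, the trade-off between such queries and the error exponent has not been determined before, even for $F=0$.

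**Contributions.** We prove upper and lower bounds on this trade-off.

- We first give an algorithm that tolerates packet drops and Byzantine agents simultaneously (Theorem 1). Compared with [1, Theorem 3], it needs $2F+1$ informative agents per pair of hypotheses instead of at least $(F+1)(2F+1)$, and it needs no connectivity assumption. It attains the optimal exponent, and it reduces the number of fusions from $t/\Gamma$ to $O(\log t)$.
- We then prove lower bounds for all algorithms, including adaptive and randomized ones. For wide fusions they give the whole trade-off in closed form (Theorem 2 and Corollary 1). In particular, the exponent $C^*$ costs exactly $(1+o(1))\log t/\log(D^*/C^*)$ fusions. For narrow fusions, down to single queries, they show how the cost depends on the graphs and the signals (Theorem 3 and Corollary 2).

We borrow several ideas. Trimming pairwise statistics is used in [1], [3]. Spending extra resources only on atypical data underlies the almost-fixed-length tests of Lalitha and Javidi [11]. Recording pairs that must contain a faulty party is the dispute control of Beerliová-Trubíniová and Hirt [12]. Our growth rate is a nonlinear analogue of the joint spectral radius [13].

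## II. System and Threat Models

### A. System Model

We use the architecture of [1]. Sub-network $i$ is a directed graph $G(\mathcal V_i,\mathcal E_i)$. Let $G(\mathcal V,\mathcal E)$ be the disjoint union of these $M$ graphs, and let $N=|\mathcal V|$. The PS is fault-free and has no signals of its own.

Iteration $t=1,2,\ldots$ has four stages:

1. Each agent observes a signal. All parties may draw fresh random coins.
2. The agents send messages on their outgoing links.
3. The PS performs finitely many fusions, possibly none.
4. The PS and each agent output a hypothesis.

In a *fusion*, the PS selects at most $k$ agents, sends each a message, and receives a reply from each. These exchanges are reliable, and only the PS can start one. We call $k$ the *width*, and we put $h=\lceil N/k\rceil$.

Let $Q(t)$ be the number of fusions in the first $t$ iterations. For $k=N$ it counts communication rounds, and for $k=1$ it counts individual queries. The two learning algorithms of [1] have widths $M$ and $\max\{2F+1,M\}$. Message sizes are unrestricted. The graphs and the signal distributions are known to the PS.

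### B. Threat Model

*a) Packet-dropping failures.* Any link in $\mathcal E$ may lose messages without the sender's knowledge. Each link is operational at least once in any $B$ consecutive iterations, where $B$ is known. The adversary chooses the losses subject to this constraint.

*b) Byzantine faults.* Before the execution, the adversary chooses a set $\mathcal A\subseteq\mathcal V$ with $|\mathcal A|\le F$. The other agents are *normal*. The bound $F$ is known, and $N\ge 2F+1$. The adversary knows the truth, the algorithm, and all signals, coins, and messages generated so far. Byzantine agents may send arbitrary messages, including different ones to different recipients. Missing or malformed replies are replaced by default values.

A recipient always knows the immediate sender of a message. Our algorithm needs no further authentication. Theorems 1 and 2 hold whether or not agents also have signatures that third parties can verify. Theorem 3 assumes that they do not.

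## III. Social Learning Problem

Let $\Theta=\{\theta_1,\ldots,\theta_m\}$ with $m\ge2$, and let $\theta^*\in\Theta$ be the truth. Agent $j$ observes signals $s^j_1,s^j_2,\ldots$ with distribution $\ell_j(\cdot\mid\theta^*)$, independently across agents and iterations. As in [1], the log-likelihood ratio of a single signal is bounded in absolute value by a constant $L$. Define
$$
\lambda_j(\theta,\theta';t)=\sum_{r=1}^t\log\frac{\ell_j(s^j_r\mid\theta)}{\ell_j(s^j_r\mid\theta')},
\qquad
D_j(\theta\|\theta')=D_{KL}\big(\ell_j(\cdot\mid\theta)\,\|\,\ell_j(\cdot\mid\theta')\big).
$$
For $H\subseteq\mathcal V$, let $\lambda_H$ and $D_H$ be the corresponding sums over $j\in H$. The Chernoff information of $H$ is
$$
C_H(\theta,\theta')=\max_{0\le a\le1}\Big(-\log\mathbb E_\theta\big[e^{-a\lambda_H(\theta,\theta';1)}\big]\Big).
$$
The two constants in our results are
$$
C^*=\min_{\theta\ne\theta'}\ \min_{|H|=N-2F}C_H(\theta,\theta'),
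\qquad
D^*=\min_{\theta\ne\theta'}\ \min_{|H|=N-2F}D_H(\theta\|\theta').
$$

**Assumption 1.** For every $\theta\neq\theta'$, at least $2F+1$ agents satisfy $\ell_j(\cdot\mid\theta)\ne\ell_j(\cdot\mid\theta')$.

Assumption 1 is equivalent to $C^*>0$, and it implies $C^*<D^*$. Indeed, the function maximized in $C_H$ is at most $aD_H$ by Jensen's inequality, and it vanishes at $a=1$. Hence $C_H<D_H$ whenever $D_H>0$.

The *learners* are the normal agents and the PS. Let $\mathrm{err}(t)$ be the supremum of the probability that a given learner's output at iteration $t$ differs from $\theta^*$. The supremum is over the learner, the truth, the set $\mathcal A$, and the adversary's strategy. An algorithm *attains exponent $E$* if
$$
\liminf_{t\to\infty}-\frac1t\log\mathrm{err}(t)\ge E .
$$
Its *fusion cost* is
$$
\limsup_{t\to\infty}\ \sup\ \frac{\mathbb E[Q(t)]}{\log t},
$$
where the supremum is over the truth, the set $\mathcal A$, and the strategy. For $0<E\le C^*$, let $c^*(E)$ be the infimum of the fusion cost over all algorithms that attain $E$.

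## IV. Fusion Schedules in the Presence of Byzantine Relays

This section solves the deterministic scheduling problem on which our algorithm and our lower bounds rest.

A *schedule* is a sequence of pairs $(y_p,U_p)$, where $U_p$ is a nonempty set of at most $k$ agents contacted at time $y_p\ge1$. The times are nondecreasing, with finitely many in each bounded interval. Let $x_u(t)$ be the last time up to $t$ at which $u$ is contacted. Before its first contact, $x_u(t)$ has a starting value in $[0,1]$, which is $0$ unless stated otherwise. We again write $Q(t)$ for the number of entries up to time $t$.

For $j\notin A$, let $R_A(j)$ be the set of agents reachable from $j$ after $A$ is deleted from $G$. This set includes $j$.

**Definition 1.** For $\theta\ne\theta'$, a set $S$ with $|S|\le F$, and $x\in\mathbb R_{\ge0}^{\mathcal V}$, let
$$
I^{\theta'}_{\theta,S}(x)=\min_{|A|\le F}\ \sum_{j\notin A\cup S}D_j(\theta\|\theta')\max_{u\in R_A(j)}x_u,
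\qquad
I_{\theta,S}=\min_{\theta'\ne\theta}I^{\theta'}_{\theta,S}.
$$

To interpret this, suppose that the PS favors $\theta$ and distrusts the signals of $S$. If $A$ is Byzantine, the PS has dependable information on agent $j$ only up to time $\max_{u\in R_A(j)}x_u$. Thus $I_{\theta,S}(x)$ is its evidence against the hardest alternative. Agents in $S$ contribute no evidence, but they still serve as relays.

These functions are monotone and positively homogeneous, and their value at the all-ones vector $\mathbf 1$ is at least $D^*$.

Now let $I$ be any nonnegative, monotone, positively homogeneous function with $I(\mathbf 1)>E>0$. For $1\le|U|\le k$, define
$$
\Phi_U(x)_u=\begin{cases}\max\{x_u,\ I(x)/E\},&u\in U,\\ x_u,&u\notin U,\end{cases}
\qquad
b_n=\max_{U_1,\ldots,U_n}\big\|\Phi_{U_n}\circ\cdots\circ\Phi_{U_1}(\mathbf 1)\big\|_\infty .
$$
The map $\Phi_U$ contacts $U$ at the last moment $t$ at which the evidence is still at least $Et$. Suppressing the dependence on $E$ and $k$, set
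$$
c(I)=\lim_{n\to\infty}\frac{n}{\log b_n}.
$$

**Lemma 1.** The following statements hold.

(a) The limit exists, and $n/\log b_n\le c(I)\le(n+h)/\log b_n<\infty$ for every $n\ge1$.

(b) There is a schedule with starting values $1$ and $y_1>1$ such that, for all real $t\ge1$,
$$
I(x(t))>Et\qquad\text{and}\qquad Q(t)\le c(I)\log t+h .
$$

(c) Every schedule with $\liminf_t I(x(t))/t\ge E$ satisfies $\liminf_t Q(t)/\log t\ge c(I)$.

(d) For functions of this kind, $I\le I'$ implies $c(I)\ge c(I')$. For finitely many of them, $c(\min_iI_i)\le\sum_ic(I_i)$.

Part (a) allows $c(I)$ to be computed to any accuracy by a finite search.

Let $\kappa$ be the smallest size of a set of agents that meets $R_A(j)$ for all $|A|\le F$ and $j\notin A$. Always $\kappa\le N$. If every sub-network stays strongly connected after any deletion of at most $F$ agents, then $\kappa\le(F+1)M$.

**Lemma 2.** For $0<E\le C^*$, all $\theta$, and all $|S|\le F$,
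$$
c(I_{\theta,S})\le\frac{\lceil\kappa/k\rceil}{\log(D^*/E)} .
$$

Both lemmas are proved in Appendix A.

## V. Non-Bayesian Learning: Packet-dropping Links and Byzantine Resilience

Fix a target exponent $E$ and an integer $\Gamma\ge1$. Let $\Delta=BN+3h\Gamma$ and $t_r=r\Delta$. *Frame* $r$ consists of iterations $t_r+1,\ldots,t_{r+1}$, and it uses only the signals observed up to $t_r$. It has $N$ *steps* of $B$ iterations each, followed by $3h$ fusion slots spaced $\Gamma$ iterations apart. Frames are grouped into *epochs*: epoch $e\ge0$ starts at frame $r_e=2^{2^e}$.

The hypotheses that agent $j$ finds plausible at time $t$ are
$$
T_j(t)=\big\{\theta:\ \lambda_j(\theta,\theta';t)\ge tD_j(\theta\|\theta')-t^{2/3}\ \text{ for all }\theta'\big\}.
$$
The PS and the normal agents share three variables: a decision $\hat\theta$, a set $S$ of suspects, and a set $Z$ of disputed links. The set $Z$ may also contain links $(u,\mathrm{PS})$.

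Most of the time, the PS only asks a few agents whether they have heard an objection to $\hat\theta$. It collects statistics from everyone only in an *audit*.

---

**Algorithm 1: Hierarchical Learning by Polling and Auditing**

*Initialization:* $\hat\theta=\theta_1$ and $S=Z=\emptyset$. No schedule is active.

In each frame $r\ge2$, do the following.

1. **Raise alarms.** Erase all levels and parents. Each agent $j\notin S$ with $\hat\theta\notin T_j(t_r)$ takes level $0$.

2. **Flood.** In step $s=1,\ldots,N$, each agent with a level below $s$ sends an alarm on all its outgoing links, in each of the $B$ iterations. An agent $j$ without a level that receives an alarm on a link $(w,j)\notin Z$ takes level $s$ and records one such $w$ as its parent.

3. **Poll.** Suppose a schedule $(y_p,U_p)$ is active, with base time $t_{\rm a}$. Entry $p$ is *due* in the first frame with $t_r\ge t_{\rm a}y_p$. Let $U$ be the union of the due sets. Using $\lceil|U|/k\rceil$ fusions, the PS asks each agent in $U$ whether it has a level. The PS is *alarmed* if some $u$ with $(u,\mathrm{PS})\notin Z$ answers yes.

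4. **Audit.** If the PS is alarmed, or $|S|>F$, or frame $r$ starts an epoch, then the PS proceeds as follows.

   (i) It collects from every agent its level, its parent, and the vector $(\lambda_j(\theta,\theta_1;t_r))_{\theta\in\Theta}$. From these vectors it computes the reported values of all $\lambda_j(\theta,\theta';t_r)$ and $T_j(t_r)$.

   (ii) If alarmed, it runs Trace. Afterwards, if frame $r$ starts an epoch, it sets $S\gets\emptyset$.

   (iii) For each pair $\theta\ne\theta'$, it discards the $F$ largest and $F$ smallest reported values of $\lambda_j(\theta,\theta';t_r)$ and sums the rest. It sets $\hat\theta$ to a hypothesis whose sums against all others are positive, or to $\theta_1$ if there is none.

   (iv) It adds to $S$ every agent whose reported $T_j(t_r)$ omits $\hat\theta$.

   (v) It cancels the old schedule. If $|S|\le F$, it activates the schedule of Lemma 1(b) for $I_{\hat\theta,S}$, with base time $t_{\rm a}=t_r$.

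   (vi) It pushes $(\hat\theta,S,Z)$ to all agents.

*Output:* At every iteration, each learner outputs the value of $\hat\theta$ from the end of the last completed frame, or $\theta_1$ initially.

**Trace.** Treat impossible reports as "no level". These are level $0$ from an agent in $S$, and a positive level whose parent link is not in $\mathcal E\setminus Z$. Start from $(u,w,s)=(u_0,\mathrm{PS},N+1)$, where $u_0$ is an agent that alarmed the PS, and repeat:

- If $u$ reports no level below $s$, add $(u,w)$ to $Z$ and stop.
- If $u$ reports level $0$, add $u$ to $S$ and stop.
- Otherwise, replace $(u,w,s)$ by (parent of $u$, $u$, level of $u$).

---

Polling, collecting, and pushing each take at most $h$ fusions. They therefore fit into the slots of a frame, and the PS never fuses more than once in $\Gamma$ iterations.

**Theorem 1.** Suppose that Assumption 1 holds, and let $0<E\le C^*$. For arbitrary directed sub-networks and any $k,\Gamma\ge1$, Algorithm 1 has the following properties.

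(a) For all $t\ge3\Delta$,
$$
\mathrm{err}(t)\le 2m(t+1)^N\exp\big(-E(t-2\Delta)+Nt^{2/3}\big).
$$
In particular, the algorithm attains exponent $E$. With probability 1, all normal agents output $\theta^*$ from some iteration on.

(b) For all $t\ge3$,
$$
Q(t)\le c(I_{\theta^*,\mathcal A})\log t+K\log\log t+W,\qquad \mathbb E[W]\le K .
$$
Neither the constant $K$ nor the nonnegative random variable $W$ depends on $t$ or on the adversary's strategy. The coefficient of $\log t$ is at most $\lceil\kappa/k\rceil/\log(D^*/E)$.

The proof is in Appendix B. The exponent and the coefficient of $\log t$ do not depend on $B$ or $\Gamma$.

**Remark 1.** The hypothesis of [1, Theorem 3] concerns *reduced graphs*. These are obtained by deleting the faulty agents and then $F$ incoming links at each remaining agent. In each of $F+1$ sub-networks, every reduced graph must have a unique source component, and that component must distinguish the truth from each alternative. As noted in [1], such a sub-network has more than $3F$ agents.

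Imposed for every truth and every placement of the faults, this forces $2F+1$ informative agents per pair in *each* of those sub-networks. If there were at most $2F$, we could declare up to $F$ of them faulty and cut all links leaving the rest. That would leave an uninformative source component. Assumption 1 asks for $2F+1$ informative agents in the whole system. To make do with this, Algorithm 1 uses the PS's ability, granted in the model of [1], to contact any agent.

## VI. Non-Bayesian Learning: Optimal Fusion Cost

We first give bounds that hold for every width and all graphs. Let
$$
\Lambda=\max_i\ \max_{\theta,\theta'}D_{\mathcal V_i}(\theta\|\theta')
$$
be the largest divergence available within one sub-network.

**Theorem 2.** The following statements hold for every algorithm.

(a) If Assumption 1 fails, then $\mathrm{err}(t)\ge1/2$ for all $t$. In any case, no exponent above $C^*$ is attainable.

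(b) If the algorithm attains $E\in(0,C^*]$, then for some truth and some attack,
$$
\liminf_{t\to\infty}\frac{Q(t)}{\log t}\ge\frac1{\log(D^*/E)}\qquad\text{almost surely.}
$$

Part (a) remains true if the PS is not counted as a learner. So does part (b) when $E>\Lambda$.

Part (a) is the familiar two-world argument, as in [6], [7]. Theorems 1 and 2, together with Fatou's lemma, give the exact trade-off.

**Corollary 1.** Suppose that Assumption 1 holds and $k\ge\kappa$. Then
$$
c^*(E)=\frac{1}{\log(D^*/E)}\qquad\text{for }0<E\le C^* .
$$
The largest exponent attainable with fusion cost at most $c>0$ is
$$
\min\{C^*,\ e^{-1/c}D^*\}.
$$

**Remark 2.** Adaptivity is essential here. Suppose that the fusion times are fixed in advance and number $(c+o(1))\log t$. Then, for infinitely many $t$, the PS's latest information dates from time at most $(e^{-1/c}+o(1))t$. The proof of Theorem 2(a) then limits the exponent to $e^{-1/c}C^*$. So no fixed logarithmic schedule attains $C^*$.

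For example, let all agents observe a binary truth through independent flips of probability $0.4$. Then $D^*/C^*\approx3.97$, so about $\log_4t$ adaptive fusions give the same exponent as fusing in every iteration.

When $k<\kappa$, the PS must also choose whom to contact. The next result shows that Definition 1 captures this choice.

**Theorem 3.** Suppose that there are no transferable signatures and that an algorithm attains $E\in(0,C^*]$. Fix $\theta^*$, a hypothesis $\theta\ne\theta^*$, and a Byzantine set $S$ with $|S|\le F$. Let the agents in $S$ follow the algorithm on signals drawn under $\theta$, and let no packets be dropped. Then
$$
\liminf_{t\to\infty}\frac{Q(t)}{\log t}\ge c(I^\theta_{\theta^*,S})\qquad\text{almost surely.}
$$
If $S=\emptyset$, the right-hand side can be replaced by $c(I_{\theta^*,\emptyset})$.

Thus Algorithm 1 has the optimal leading constant in attack-free executions, for every $m$. Under attack, Lemma 1(d) gives
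$$
\max_{\theta\ne\theta^*}c(I^\theta_{\theta^*,S})\le c(I_{\theta^*,S})\le(m-1)\max_{\theta\ne\theta^*}c(I^\theta_{\theta^*,S}).
$$
The left inequality is an equality if $m=2$. It is also an equality if all agents have the same signal distributions, because the functions $I^\theta_{\theta^*,S}$ are then proportional. In these cases, Algorithm 1 is optimal for every truth and every Byzantine set simultaneously, and
$$
c^*(E)=\max_{\theta^*}\ \max_{|S|\le F}c(I_{\theta^*,S}). \tag{1}
$$

**Corollary 2.** In the setting of Theorem 3, let $k=1$ and let all agents have the same signal distributions. Put $d=\min_{\theta\ne\theta'}D_j(\theta\|\theta')$ and $q=e^{1/c^*(E)}$.

(a) If the agents have no links, then $q$ is determined by
$$
d\sum_{p=F+1}^{N-F}q^{-p}=E .
$$

(b) Suppose that each sub-network has $n_0>2F$ agents and stays strongly connected after any deletion of at most $F$ agents. Then
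$$
(n_0-2F)\,d\sum_{p=F+1}^{F+M}q^{-p}\ \le\ E\ \le\ n_0\,d\sum_{p=F+1}^{F+M}q^{-p}.
$$

**Remark 3.** Corollary 2 measures the benefit of the hierarchy. For $F=0$ and $E=C^*$, its two parts read
$$
\frac1N\sum_{p=1}^Nq^{-p}=\frac{C^*}{D^*}
\qquad\text{and}\qquad
\frac1M\sum_{p=1}^Mq^{-p}=\frac{C^*}{D^*}.
$$
A whole sub-network therefore costs the PS as much as one isolated agent.

**Remark 4.** Some cases remain open. For $k<\kappa$, $m>2$, and heterogeneous agents under attack, we determine the constant only within a factor $m-1$. For $k<\kappa$ with transferable signatures, we determine it only within a factor $\lceil\kappa/k\rceil$. If the PS need not learn, our only lower bound on fusions is Theorem 2(b), which then requires $E>\Lambda$.

## Appendix A. Fusion Schedules

### A. Proof of Lemma 1

Given sets $U_1,U_2,\ldots$, put
$$
x^0=\mathbf 1,\qquad x^p=\Phi_{U_p}(x^{p-1}),\qquad y_p=I(x^{p-1})/E .
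$$
The vectors $x^p$ are nondecreasing, so $1<y_1\le y_2\le\cdots$. Consequently, step $p$ sets the coordinates in $U_p$ to exactly $y_p$, and $\|x^p\|_\infty=y_p$.

*(a)* Each $\Phi_U$ is monotone and positively homogeneous. Since $x^p\le y_p\mathbf 1$, we have
$$
y_{p+n}\le y_p\,b_n, \tag{2}
$$
where $b_0=1$. Hence $b_{p+n}\le b_pb_n$. By Fekete's lemma, $b_n^{1/n}$ converges to $\rho:=\inf_nb_n^{1/n}$.

Take $n$ sets that attain $b_n$, and append $h$ sets that cover $\mathcal V$. After these $n+h$ steps, every coordinate is at least $b_n$. Repeating this block $i$ times gives $b_{i(n+h)}\ge b_n^i$. Therefore
$$
\rho^n\le b_n\le\rho^{n+h}. \tag{3}
$$
Since $b_1=I(\mathbf 1)/E>1$, we get $\rho>1$. Thus $c(I)=1/\log\rho$, and (3) gives the stated bounds.

*(b)* For a sequence of length $n$ that attains $b_n$, (2) and (3) give
$$
y_p\ge b_n/b_{n-p}\ge\rho^{p-h}\qquad(1\le p\le n).
$$
Each set has finitely many possible values. By König's lemma, some infinite sequence satisfies $y_p\ge\rho^{p-h}$ for all $p$.

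The resulting schedule has at most $c(I)\log t+h$ entries up to time $t$. If it has exactly $p$ such entries, then $x(t)=x^p$, so $I(x(t))=Ey_{p+1}>Et$.

*(c)* Fix $E'\in(0,E)$, and use primes for objects defined with $E'$ in place of $E$. Choose $\bar t\ge1$ such that $I(x(t))\ge E't$ for all real $t\ge\bar t$.

Renumber the entries after $\bar t$ as $(y_1,U_1),(y_2,U_2),\ldots$. Let $\xi^n$ be the vector of last contact times after the $n$th of them, and let $\xi^0=x(\bar t)\le\bar t\,\mathbf 1$.

For $\bar t\le t<y_n$ we have $x(t)\le\xi^{n-1}$. Letting $t\uparrow y_n$ gives $E'y_n\le I(\xi^{n-1})$, and so $\xi^n\le\Phi'_{U_n}(\xi^{n-1})$. By induction, $\|\xi^n\|_\infty\le\bar t\,b'_n$. Hence, for $t\ge\bar t$,
$$
E't\le I(x(t))\le I(\mathbf 1)\,\bar t\,(\rho')^{Q(t)+h}.
$$
It follows that, for every $n$,
$$
\liminf_{t\to\infty}\frac{Q(t)}{\log t}\ge\frac1{\log\rho'}\ge\frac{n}{\log b'_n}.
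$$
Since $\Phi'_U\le(E/E')\Phi_U$, we have $b'_n\le(E/E')^nb_n$. Let $E'\uparrow E$, and then let $n\to\infty$.

*(d)* Increasing $I$ cannot decrease any $b_n$, which proves the first claim. For the second, merge the schedules that (b) provides for the functions $I_i$. The merged schedule satisfies $\min_iI_i(x(t))>Et$ and $Q(t)\le\sum_ic(I_i)\log t+O(1)$. Now apply (c). $\square$

### B. Proof of Lemma 2

Let $U^*$ be a set of size $\kappa$ that meets every $R_A(j)$. Then
$$
I_{\theta,S}(x)\ge D^*\min_{u\in U^*}x_u .
$$
Contact all of $U^*$ at each time $(D^*/E)^n$, $n\ge0$, using $\lceil\kappa/k\rceil$ entries each time. This schedule satisfies $I_{\theta,S}(x(t))\ge Et$ for $t\ge1$. Lemma 1(c) gives the bound. $\square$

## Appendix B. Analysis of Algorithm 1

We use the following consequence of Hoeffding's inequality, here and in Appendix C. If the signals of agent $j$ are drawn under $\theta$ and $\tau\le t$, then for either choice of sign,
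$$
\mathbb P\Big\{\pm\big(\lambda_j(\theta,\theta';\tau)-\tau D_j(\theta\|\theta')\big)>t^{2/3}\Big\}\le\eta_t:=\exp\Big(-\frac{t^{1/3}}{2L^2}\Big). \tag{4}
$$

### A. Tracing, Polling, and Trimming

**Lemma 3.** Every run of Trace adds either a new link to $Z$ or a new agent, which reported level $0$, to $S$. Every link in $Z$ has a Byzantine endpoint. In particular, $|Z|\le2FN$.

*Proof.* The value of $s$ strictly decreases, so Trace stops. The current link $(u,w)$ is never in $Z$, and an accepted report of level $0$ never comes from $S$. So the added element is new.

Suppose that $w$ is normal or is the PS. Then $w$ did receive an alarm from $u$ in step $s$, or the answer yes if $w$ is the PS. If $u$ is also normal, it has a level below $s$. It reports this level, and the report is accepted because $u$ and the PS hold the same $S$ and $Z$. Hence $(u,w)$ is not added to $Z$.

Finally, each agent lies on at most $2(N-1)+1$ links, counting its link to the PS. $\square$

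**Lemma 4.** Suppose that frame $r$ has no audit. Let $j\notin\mathcal A\cup S$, and suppose that some $u\in R_{\mathcal A}(j)$ is polled in frame $r$. Then $\hat\theta\in T_j(t_r)$.

*Proof.* Otherwise $j$ takes level $0$. There is a path of normal agents from $j$ to $u$ with fewer than $N$ links. By Lemma 3, none of these links is in $Z$, and neither is $(u,\mathrm{PS})$.

Each link is operational at least once per step. By induction, the agent $i$ links along the path takes a level of at most $i$. So $u$ answers yes and causes an audit, a contradiction. $\square$

**Lemma 5.** An audit in frame $r$ sets $\hat\theta=\theta^*$ if $\lambda_H(\theta^*,\theta;t_r)>0$ for all $\theta\ne\theta^*$ and all $H\subseteq\mathcal V\setminus\mathcal A$ with $|H|=N-2F$.

*Proof.* Fix $\theta\neq\theta^*$. Among the $F+i$ smallest reported values of $\lambda_j(\theta^*,\theta;t_r)$, at least $i$ come from normal agents. So the $(F+i)$th smallest reported value is at least the $i$th smallest normal value.

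Summing over $i=1,\ldots,N-2F$ shows that the trimmed sum for $(\theta^*,\theta)$ is positive. The trimmed sum for $(\theta,\theta^*)$ is its negative. Hence $\theta^*$ is the only hypothesis that qualifies in part (iii) of the audit. $\square$

### B. Proof of Theorem 1(a)

Fix $r\ge2$. We bound the probability that $\hat\theta\ne\theta^*$ at the end of frame $r$.

**Frames with an audit.** Markov's inequality, applied to $e^{-a\lambda_H}$ with the best $a$, gives
$$
\mathbb P\{\lambda_H(\theta^*,\theta;t_r)\le0\}\le e^{-t_rC_H(\theta^*,\theta)}.
$$
By Lemma 5, the probability that frame $r$ has an audit and ends with a wrong decision is at most
$$
m\,2^Ne^{-C^*t_r}. \tag{5}
$$

**Frames without an audit.** Suppose that frame $r$ has no audit and $\hat\theta\ne\theta^*$. Then $|S|\le F$, and $(\hat\theta,S)$ has not changed since the last audit. Let $t_{\rm a}$ be the base time set at that audit.

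For each agent $u$, let $\tilde x_u=t_{r'}$, where $r'\le r$ is the last frame in which $u$ was polled or audited. Every entry with $t_{\rm a}y_p\le t_r$ has been carried out in a frame $r'$ with $t_{r'}\ge t_{\rm a}y_p$. Hence $\tilde x\ge t_{\rm a}\,x(t_r/t_{\rm a})$, where $x(\cdot)$ belongs to the active schedule. Lemma 1(b) gives
$$
I_{\hat\theta,S}(\tilde x)\ge Et_r .
$$

For $j\notin\mathcal A\cup S$, put $\tau_j=\max_{u\in R_{\mathcal A}(j)}\tilde x_u$. Then $\hat\theta\in T_j(\tau_j)$. If $\tau_j=t_{\rm a}$, this follows from part (iv) of the audit. Otherwise it follows from Lemma 4.

Set $\tau_j=0$ for $j\in S\setminus\mathcal A$. Taking the alternative $\theta^*$ and the set $A=\mathcal A$ in Definition 1, we obtain
$$
\sum_{j\notin\mathcal A}\lambda_j(\hat\theta,\theta^*;\tau_j)
\ \ge\sum_{j\notin\mathcal A\cup S}\tau_jD_j(\hat\theta\|\theta^*)-Nt_r^{2/3}
\ \ge\ Et_r-Nt_r^{2/3}. \tag{6}
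$$

Here $\hat\theta$ and the $\tau_j$ are random and depend on the adversary, but they take at most $m(t_r+1)^N$ joint values. For each fixed value, the exponential of the left side of (6) is a likelihood ratio with expectation $1$. By Markov's inequality and a union bound, this case has probability at most
$$
m(t_r+1)^N\exp\big(-Et_r+Nt_r^{2/3}\big). \tag{7}
$$

At iteration $t\ge3\Delta$, all learners output the decision of a frame $r\ge2$ with $t-2\Delta<t_r\le t$. Adding (5) and (7), and using $E\le C^*$, gives the stated bound. The bound is summable in $t$, so the almost-sure claim follows from the Borel–Cantelli lemma. $\square$

### C. Proof of Theorem 1(b)

Call an epoch *good* if each of its frames $r$ satisfies $D^*t_r>Nt_r^{2/3}$ and $\theta^*\in T_j(t_r)$ for all normal $j$. Otherwise call it *bad*. This depends only on the signals of the normal agents.

**Bad epochs.** Epoch $e$ has fewer than $r_e^2$ frames, each with at most $3h$ fusions. So all bad epochs together use at most
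$$
W:=3h\sum_{e\text{ bad}}r_e^2
$$
fusions. By (4), for all large $e$, epoch $e$ is bad with probability at most $Nm\,r_e^2\,\eta_{r_e}$. Since $\sum_er_e^4\eta_{r_e}<\infty$, the expectation of $W$ is bounded by a constant.

**Audits in good epochs.** In a good epoch, every set $H$ of $N-2F$ normal agents satisfies
$$
\lambda_H(\theta^*,\theta;t_r)\ge D^*t_r-Nt_r^{2/3}>0\qquad(\theta\ne\theta^*).
$$
By Lemma 5, every audit in the epoch sets $\hat\theta=\theta^*$. The first audit resets $S$ and then adds only Byzantine agents to it. In the later frames, no normal agent takes level $0$ or is added in part (iv). Hence $S\subseteq\mathcal A$ from the first audit until the epoch ends.

Every later audit in the epoch is therefore caused by an alarm. By Lemma 3, each such audit enlarges $S$ or $Z$. So a good epoch has at most $1+F+2FN$ audits.

**Polls in good epochs.** Consider an audit in frame $r$ of a good epoch. Let $r+1,\ldots,r'$ be the frames that follow it, precede the next audit, and begin by time $t$. These frames lie in the same epoch. The number of fusions in them is at most the number of schedule entries that fall due. By Lemma 1(b), this is at most
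$$
c(I_{\theta^*,S})\log\frac{t_{r'}}{t_r}+h\ \le\ c(I_{\theta^*,\mathcal A})\log\frac{t_{r'}}{t_r}+h .
$$
The inequality uses Lemma 1(d) and $I_{\theta^*,S}\ge I_{\theta^*,\mathcal A}$.

The intervals $[t_r,t_{r'}]$ are disjoint subsets of $[1,t]$, so the logarithms sum to at most $\log t$. Each audit accounts for at most $4h$ further fusions: $3h$ in its own frame, and the additive $h$ above. Only $O(\log\log t)$ epochs begin by time $t$. Summing these contributions proves the bound on $Q(t)$. The last claim is Lemma 2. $\square$

## Appendix C. Lower Bounds

No packets are dropped in the executions used in this appendix.

### A. Proof of Theorem 2

Fix $\theta^*\ne\theta$ and a set $H$ of $N-2F$ agents. Split the other agents into sets $S$ and $A$ of size $F$. Let all agents follow the algorithm, with $S$ using signals drawn under $\theta$ and $A$ using signals drawn under $\theta^*$. Consider two laws.

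- Under $\mathbb P_0$, the signals of $H$ are drawn under $\theta^*$. This is a valid execution with truth $\theta^*$ and Byzantine set $S$.
- Under $\mathbb P_1$, the signals of $H$ are drawn under $\theta$. This is a valid execution with truth $\theta$ and Byzantine set $A$.

Neither attack forges a message, so both remain available when there are signatures.

*(a)* Choose $\theta^*,\theta,H$ attaining $C^*$, and let $v\in H$. Under both laws, the output of $v$ at time $t$ is the same randomized function of the first $t$ signals of $H$.

Chernoff's theorem [14] states that the least possible sum of the two error probabilities, for a test between two distributions based on $t$ independent samples, is $e^{-tC+o(t)}$, where $C$ is their Chernoff information. Hence $2\,\mathrm{err}(t)\ge e^{-tC^*-o(t)}$. If Assumption 1 fails, then $C^*=0$ and $\mathbb P_0=\mathbb P_1$, so $\mathrm{err}(t)\ge1/2$.

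*(b)* Choose $\theta^*,\theta,H$ with $D_H(\theta^*\|\theta)=D^*$. We treat both versions of the statement together.

- If the PS is a learner, let $v$ be the PS, and put $J=\emptyset$ and $\Lambda_v=0$.
- Otherwise, let $v\in H$, let $J$ be its sub-network, and put $\Lambda_v=\Lambda$.

In both cases $\Lambda_v<E$. Let $o_t$ be the output of $v$ at time $t$. Let $\sigma(t)$ be the last iteration up to $t$ that contains a fusion, or $0$ if there is none.

Fix $E'\in(0,E)$ and an integer $0\le\tau\le E't/D^*$. Define
$$
\Omega=\big\{\sigma(t)=\tau,\ \ \lambda_H(\theta^*,\theta;\tau)\le E't+Nt^{2/3}\big\}.
$$
By (4), $\mathbb P_0\{\sigma(t)=\tau\}\le\mathbb P_0(\Omega)+N\eta_t$.

The PS learns nothing between fusions. So $\Omega$ is determined by the coins and the signals up to time $\tau$. On $\Omega$, the output $o_t$ is determined by these variables together with the later signals of $J$.

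Let $\mathbb P'$ be the same as $\mathbb P_0$, except that the signals of $H\cap J$ in $(\tau,t]$ are drawn under $\theta$. Then $\mathbb P'(\Omega)=\mathbb P_0(\Omega)$. On the variables just listed, the density of $\mathbb P'$ with respect to $\mathbb P_1$ is $e^{\lambda_H(\theta^*,\theta;\tau)}$. Therefore
$$
\mathbb P'(\Omega\cap\{o_t\ne\theta\})\le e^{E't+Nt^{2/3}}\,\mathrm{err}(t).
$$

The density of $\mathbb P'$ with respect to $\mathbb P_0$ is $e^Y$, where
$$
Y=\lambda_{H\cap J}(\theta,\theta^*;t)-\lambda_{H\cap J}(\theta,\theta^*;\tau).
$$
By (4), $\mathbb P'\{Y>\Lambda_vt+Nt^{2/3}\}\le N\eta_t$. Therefore
$$
\mathbb P'\{o_t=\theta\}\le N\eta_t+e^{\Lambda_vt+Nt^{2/3}}\,\mathrm{err}(t).
$$

Adding these bounds and summing over $\tau$ gives
$$
\mathbb P_0\{D^*\sigma(t)\le E't\}\le2(t+1)\Big(N\eta_t+e^{\max\{E',\Lambda_v\}t+Nt^{2/3}}\,\mathrm{err}(t)\Big).
$$
This is summable in $t$, because $\mathrm{err}(t)\le e^{-Et+o(t)}$. Apply the Borel–Cantelli lemma, and let $E'\uparrow E$ along a sequence. We obtain $\liminf_tD^*\sigma(t)/t\ge E$ almost surely.

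Finally, apply Lemma 1(c) with a single coordinate and $I(x)=D^*x$. For this function $b_n=(D^*/E)^n$, so $c(I)=1/\log(D^*/E)$. $\square$

### B. Proof of Theorem 3

Let $\mathbb P_0$ be the law of the execution in the statement, and let $x(t)$ be its vector of last contact times. We show that
$$
\liminf_{t\to\infty}\frac{I^\theta_{\theta^*,S}(x(t))}{t}\ge E\qquad\mathbb P_0\text{-almost surely}. \tag{8}
$$
Lemma 1(c) then gives the first claim. If $S=\emptyset$, the law $\mathbb P_0$ does not depend on $\theta$. In that case (8) holds for all $\theta\ne\theta^*$ at once, and hence for $I_{\theta^*,\emptyset}$. This gives the second claim.

The adversary cannot foresee which signals the PS will later check. We therefore construct one attack for each possible answer and take a union bound.

**The attacks.** Fix $t$, a set $A$ with $|A|\le F$, and integers $\tau_j\in\{0,\ldots,t\}$ for $j\notin A$. Let the truth be $\theta$ and the Byzantine set be $A$.

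The adversary simulates a *shadow* copy of the whole system, in step with the real execution. All shadow parties follow the algorithm. The shadow PS and the shadows of normal agents use the same coins as their real counterparts. The shadow signals are chosen as follows.

- For $j\notin A$, the first $\tau_j$ shadow signals are the real signals of $j$.
- All other shadow signals are drawn independently, under $\theta$ for agents in $S$ and under $\theta^*$ for the rest.

Each real agent in $A$ sends whatever its shadow sends. It gives a default reply if it is queried and its shadow is not.

Let $\mathbb P_1$ be the resulting law. The law of the shadow execution under $\mathbb P_1$ differs from $\mathbb P_0$ only in the first $\tau_j$ signals of each $j\notin A\cup S$. The density of $\mathbb P_0$ with respect to it is $e^X$, where
$$
X=\sum_{j\notin A\cup S}\lambda_j(\theta^*,\theta;\tau_j).
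$$

**Indistinguishability.** Suppose that the shadow execution satisfies
$$
\tau_j=\max_{u\in R_A(j)}x_u(t)\qquad\text{for all }j\notin A. \tag{9}
$$
We claim that the real PS has the same history as its shadow through iteration $t$, and that each $j\notin A$ has the same history as its shadow through iteration $\tau_j$. We argue by induction over the messages in time order.

Consider an agent $j\notin A$ in an iteration up to $\tau_j$. Its signal and its coins agree with those of its shadow. Messages from $A$ agree by construction. If $w\notin A$ and $(w,j)\in\mathcal E$, then $R_A(j)\subseteq R_A(w)$, so $\tau_w\ge\tau_j$ by (9). Messages from $w$, and from the PS, therefore agree by the induction hypothesis.

Now consider the PS in an iteration up to $t$. By the induction hypothesis, it starts the same fusions as its shadow. Replies from $A$ agree by construction. An agent $u\notin A$ is contacted only in iterations up to $x_u(t)\le\tau_u$, so its replies also agree. This proves the claim.

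**Change of measure.** Fix $E'\in(0,E)$. Let $\Omega_{A,\tau}$ be the event that an execution satisfies (9), has $X\le E't+Nt^{2/3}$, and has PS output $\theta^*$ at time $t$. If the shadow execution lies in $\Omega_{A,\tau}$, then the real PS outputs $\theta^*$ although the truth is $\theta$. Hence
$$
\mathbb P_0(\Omega_{A,\tau})\le e^{E't+Nt^{2/3}}\,\mathrm{err}(t). \tag{10}
$$

Suppose that $I^\theta_{\theta^*,S}(x(t))\le E't$ under $\mathbb P_0$. Choose $A$ attaining the minimum in Definition 1, and define $\tau$ by (9). Then $\sum_{j\notin A\cup S}\tau_jD_j(\theta^*\|\theta)\le E't$. So at least one of the following occurs:

- the PS errs at time $t$;
- $\lambda_j(\theta^*,\theta;n)>nD_j(\theta^*\|\theta)+t^{2/3}$ for some $j\notin S$ and $1\le n\le t$;
- the event $\Omega_{A,\tau}$ holds.

By (4), (10), and a union bound over $(A,\tau)$,
$$
\mathbb P_0\big\{I^\theta_{\theta^*,S}(x(t))\le E't\big\}
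\le\mathrm{err}(t)+Nt\,\eta_t+2^N(t+1)^Ne^{E't+Nt^{2/3}}\,\mathrm{err}(t).
$$
This is summable in $t$. The Borel–Cantelli lemma, followed by $E'\uparrow E$, proves (8). $\square$

### C. Proof of Corollary 2

We compare schedules with geometric sequences, a standard device in search games [15]. By (1) and Lemma 1(d), we may fix a maximizing pair $(\theta^*,S)$ with $|S|=F$ and $\min_{\theta\ne\theta^*}D_j(\theta^*\|\theta)=d$. Write $I=I_{\theta^*,S}$. Then $q$ is the growth rate $\rho$ from Appendix A.

Define an index set $P$ and weights $w_-\le w_+$ as follows.

- In case (a), let $P=\{F+1,\ldots,N-F\}$ and $w_-=w_+=d$.
- In case (b), let $P=\{F+1,\ldots,F+M\}$, $w_-=(n_0-2F)d$, and $w_+=n_0d$.

In both cases we must show that
$$
w_-\sum_{p\in P}q^{-p}\le E\le w_+\sum_{p\in P}q^{-p}.
$$

**The right inequality.** Consider any trajectory $x^n,y_n$ from Appendix A, and put $y_n=1$ for $n\le0$. Each step changes at most one coordinate. So the $p$th largest coordinate of $x^{n-1}$ is at most $y_{n-p}$.

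In case (a), take $A$ to be the agents with the $F$ largest coordinates outside $S$. In case (b), take the agents with the $F$ largest coordinates overall, and note that the maxima over the $M$ sets $\mathcal V_i\setminus A$ occur at distinct agents. In both cases,
$$
Ey_n=I(x^{n-1})\le w_+\sum_{p\in P}y_{n-p}.
$$
Since $w_+|P|\ge D^*>E$, there is $q_+>1$ with $w_+\sum_{p\in P}q_+^{-p}=E$. Induction gives $y_n\le q_+^{\,n+\max P}$ for every trajectory. Hence $q\le q_+$, which is the right inequality.

**The left inequality.** This is immediate if $w_-|P|\le E$. Otherwise, let $q_->1$ solve $w_-\sum_{p\in P}q_-^{-p}=E$. We contact one agent at each time $q_-^n$, and consider a time $t\in[q_-^{n-1},q_-^n)$ with $n$ large.

In case (a), cycle through the $N-F$ agents outside $S$. Then
$$
I(x(t))=d\sum_{p\in P}q_-^{n-p}=Eq_-^n>Et .
$$

In case (b), visit the sub-networks in rotation, and cycle through the agents within each. Number the sub-networks $i=1,\ldots,M$ from most to least recently visited. Fix $A$ with $|A|\le F$, and let $a_i=|A\cap\mathcal V_i|$. Some agent in $\mathcal V_i\setminus A$ was contacted at time $q_-^{\,n-i-a_iM}$ or later.

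The integers $i+aM$ with $1\le i\le M$ and $0\le a<a_i$ are distinct and positive, and there are at most $F$ of them. Therefore
$$
\begin{aligned}
\sum_{i=1}^Mq_-^{-i-a_iM}
&=\sum_{i=1}^Mq_-^{-i}-(1-q_-^{-M})\sum_{i=1}^M\sum_{a=0}^{a_i-1}q_-^{-i-aM}\\
&\ge\sum_{p=1}^Mq_-^{-p}-(1-q_-^{-M})\sum_{p=1}^Fq_-^{-p}
=\sum_{p\in P}q_-^{-p}.
\end{aligned}
$$
Each sub-network has at least $n_0-2F$ agents outside $A\cup S$, and each of them reaches all of $\mathcal V_i\setminus A$. So again $I(x(t))\ge Eq_-^n>Et$.

In both cases, Lemma 1(c) gives $c(I)\le1/\log q_-$. Hence $q\ge q_-$, which is the left inequality. $\square$
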